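# A CONVERSE TO ATKINSON'S THEORY OF RIGHT DEFINITE MULTIPARAMETER EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator determinants turn a right definite $k$-parameter eigenvalue problem into a definite pencil with a basis of decomposable eigenvectors. We prove a converse. Let $D$ be positive definite, $K_0$ Hermitian, and $G_1,\dots,G_k$ Hermitian and nonsingular. If the pencil $K_0+\sum_i A_i\otimes G_i-\lambda D$ has at least one decomposable eigenvector for every tuple of complex Hermitian matrices $A_i$ in a nonempty open set, then it is the pencil $\Delta_1-\lambda\Delta_0$ of a right definite problem. We also determine all real multilinear forms for which, with arbitrary Hermitian matrix arguments, positivity on decomposable tensors implies positive definiteness. They are the forms whose bilinear slices have rank at most two, and we show that these are exactly the nested determinants. In an example, a tridiagonal periodic operator determinant of odd order gives a facet Bell inequality without quantum violation.

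**Key words.** right definite multiparameter problem, operator determinant, decomposable tensor, separation of variables, Stäckel's theorem

**AMS subject classifications.** 15A69, 15A18, 15A22, 65F15

**1. Introduction.** Let $k\ge2$ and let $A_i,B_{ij}$ be Hermitian matrices of order $n_i$. They define the $k$-parameter eigenvalue problem

$$A_ix_i=\sum_{j=1}^k\lambda_jB_{ij}x_i,\qquad i=1,\dots,k. \tag{1.1}$$

A dagger will denote the operator induced on $\mathcal H=\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_k}$ by a matrix that acts on one factor. Put $\Delta_0=\det[B_{ij}^\dagger]$, and let $\Delta_j$ be the same determinant with $A_1^\dagger,\dots,A_k^\dagger$ in column $j$. The problem is *right definite* if $\Delta_0$ is *positive on decomposable tensors*, that is, if $z^*\Delta_0z>0$ for all $z=x_1\otimes\cdots\otimes x_k\ne0$. Atkinson [2] proved that $\Delta_0$ is then positive definite and that

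$$\Delta_jz=\lambda_j\Delta_0z,\qquad j=1,\dots,k, \tag{1.2}$$

has a $\Delta_0$-orthogonal basis of decomposable eigenvectors.

These two facts allow an algorithm to store $\sum n_i$ numbers per eigenvector instead of $\prod n_i$. Plestenjak [15] uses both in his continuation method. Decomposability makes the tensor Rayleigh quotient cheap, and the definiteness of $\Delta_0$ keeps the homotopy curves apart. Later methods, such as [9, 10], also work only with decomposable tensors. We ask whether any other eigenvalue problems have this structure, and we answer the question in two settings.

In the first setting the pencil is arbitrary, except that it contains one adjustable matrix for each factor:

$$K(A)z=\lambda Dz,\qquad K(A)=K_0+\sum_{i=1}^kA_i\otimes G_i. \tag{1.3}$$

Here $K_0$ and $D$ act on $\mathcal H$, the matrix $G_i$ acts on the product of all factors but the $i$th, and factors are put back in their natural order. The first equation in (1.2) has this form, with cofactors in the role of the $G_i$. Suppose that $D$ is positive definite, $K_0$ is Hermitian, and the $G_i$ are Hermitian and nonsingular. We show that one decomposable eigenvector for each Hermitian tuple $A$ in a nonempty open set forces (1.3) to come from a problem (1.1). In particular, the $k-1$ missing parameters must exist.

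In the second setting the determinant is replaced by an arbitrary multilinear form $T(u)=\sum\tau_{a_1\dots a_k}u_{1a_1}\cdots u_{ka_k}$ in vectors $u_1,\dots,u_k$. For matrices $B_{ia}$ of order $n_i$ we write

$$T(B)=\sum\tau_{a_1\dots a_k}B_{1a_1}\otimes\cdots\otimes B_{ka_k}. \tag{1.4}$$

A *slice* of $T$ is a bilinear form obtained by fixing all but two arguments. We call $T$ *thin* if all its slices have rank at most two. We show that a real form satisfies Atkinson's definiteness theorem for all Hermitian $B$ exactly when it is thin, and that every thin form is obtained by nesting determinants.

The closest predecessor of the first result is Stäckel's theorem [17] on the Hamilton–Jacobi equation in orthogonal coordinates, together with its counterpart for the Schrödinger equation [8]. Those theorems concern differential equations and assume complete separation of variables. The last step of our proof borrows Stäckel's idea of freezing all variables but one.

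Special cases of the second result are known. Positive operators with two Kronecker terms are studied in [4, 5], and chains of such terms in [5]. Thin forms in three variables can be read off from the classification of spaces of matrices of rank two [3, 7]. Our structure theorem is analogous to the theorem of Esterov and Gusev [11] on sparse polynomial systems with a single solution. The products of hyperplanes in its proof also underlie the multigraded Cayley–Chow forms of [14]. We know of no earlier converse for general $k$ in either setting.

Section 2 recalls Atkinson's results and proves a lemma on zeros of multilinear forms. The converse for (1.3) is Theorem 3.2. In §4 we classify thin forms, and in §5 we deduce the converse of the definiteness theorem and a reduction algorithm. Section 6 contains an example.

**2. Preliminaries.** For row vectors $r_1,\dots,r_m$ of length $m+1$, define the signed minors $\theta_a$ by

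$$\sum_{a=0}^m\gamma_a\theta_a(r_1,\dots,r_m)=\det[\gamma;r_1;\dots;r_m],$$

where the matrix on the right is listed by rows. Given complex matrices $W_{ia}$ of order $n_i$, let $\Theta_a=\theta_a(W)$ as in (1.4), and put $\Theta(\gamma)=\sum\gamma_a\Theta_a$. The *spectrum* $\Sigma$ consists of the points $\eta$ in complex projective $m$-space at which all $W_i(\eta)=\sum_a\eta_aW_{ia}$ are singular.

THEOREM 2.1 (Atkinson, [2, Chapters 6–8]).

(i) *$\Theta(\gamma)$ is singular if and only if $\sum\gamma_a\eta_a=0$ for some $\eta\in\Sigma$.*

(ii) *If $\Theta(\gamma)$ is nonsingular, then the matrices $\Theta(\gamma)^{-1}\Theta_a$ commute, and their joint eigenvalues represent points of $\Sigma$.*

(iii) *Let the $W_{ia}$ be Hermitian, $\gamma$ real, and $\Theta(\gamma)$ positive on decomposable tensors. Then $\Theta(\gamma)$ is positive definite, and there is a basis of decomposable tensors $z_\nu$ with $z_\mu^*\Theta_az_\nu=0$ for all $a$ and $\mu\ne\nu$.*

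Let $T$ be a multilinear form on a product of finite-dimensional real or complex spaces $V_i$. We denote by $h_i(u)\in V_i^*$ the linear form obtained by fixing all arguments except the $i$th at their values in $u$. A zero $u$ of $T$ is *regular* if $h_i(u)\neq0$ for all $i$.

LEMMA 2.2. *Let $\mathcal M_i\subset V_i$, let $\bar u\in\prod\mathcal M_i$ be a regular zero of $T$, and put $H_i=\ker h_i(\bar u)$. Suppose that all slices through points of $\prod\mathcal M_i$ near $\bar u$ have rank at most two, and that every neighbourhood of $\bar u_i$ in $H_i\cap\mathcal M_i$ spans $H_i$. Then $T$ vanishes on $\prod H_i$.*

*Proof.* Let $u\in\prod\mathcal M_i$ be a zero near $\bar u$ with $\ker h_j(u)=H_j$ for all $j$. Replace $u_i$ by $w\in H_i\cap\mathcal M_i$ near $\bar u_i$. The new point $u'$ is a regular zero, and $h_i(u')=h_i(u)$.

For $j\ne i$, let $\beta$ be the slice through $u$ in the arguments $i,j$. Take $e\notin H_i$, $e'\notin H_j$ and $w'\in H_j$. The matrix of $\beta$ on $(e,u_i,w)\times(e',u_j,w')$ is

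$$\begin{bmatrix}*&h_i(u)(e)&*\\ h_j(u)(e')&0&0\\ *&0&\beta(w,w')\end{bmatrix}.$$

It is singular, so $\beta(w,w')=0$. Hence $\ker h_j(u')=H_j$.

We can therefore replace the arguments of $\bar u$ one after another. So $T$ vanishes on $\prod(H_i\cap\mathcal M_i)$ near $\bar u$, and by multilinearity on $\prod H_i$. $\square$

For a thin form the lemma applies with $\mathcal M_i=V_i$. Thinness amounts to the vanishing of $3\times3$ minors, so it is preserved by complexification.

**3. Pencils with decomposable eigenvectors.** We begin with two factors.

LEMMA 3.1. *Let $C_1,C_2$ be nonzero Hermitian matrices of orders $n_1,n_2$. Consider the Hermitian matrices $K$ that satisfy*

$$K(x_1\otimes x_2)\in\mathbb C^{n_1}\otimes C_2x_2+C_1x_1\otimes\mathbb C^{n_2} \tag{3.1}$$

*for all $x_i$ in given nonempty open sets $O_i\subset\mathbb C^{n_i}$. If one of them is positive definite, then each of them equals $X_1\otimes C_2+C_1\otimes X_2$ for some Hermitian $X_1,X_2$.*

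*Proof.* By (3.1),

$$(y_1\otimes y_2)^*K(x_1\otimes x_2)=0\quad\text{whenever } x_i\in O_i,\ y_i^*C_ix_i=0,\ i=1,2. \tag{3.2}$$

If both $C_i$ had null vectors $y_i$, then $y_1\otimes y_2$ would be orthogonal to the range of every such $K$. One of them is nonsingular, so we may assume that $C_2$ is nonsingular.

The matrices $x_2y_2^*$ that occur in (3.2) span $\{\rho:\operatorname{tr}C_2\rho=0\}$. Indeed, if $y_2^*Yx_2=0$ for all of them, then $C_2^{-1}Y$ has an open set of eigenvectors, and so $Y$ is a multiple of $C_2$.

Let $\rho$ be Hermitian with $\operatorname{tr}C_2\rho=0$, and define the Hermitian matrix $K_\rho$ by $y^*K_\rho x=\operatorname{tr}K(xy^*\otimes\rho)$. By (3.2), $K_\rho x$ is a multiple of $C_1x$ for $x\in O_1$. This makes $K_\rho$ a multiple of $C_1$. If $\operatorname{rank}C_1\ge2$, the reason is that the entries of $C_1x$ have no common factor. If $\operatorname{rank}C_1=1$, the reason is that $K_\rho$ is Hermitian and its range lies in that of $C_1$.

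Thus the real bilinear form $\operatorname{tr}K(\rho_1\otimes\rho_2)$ on Hermitian matrices vanishes when $\operatorname{tr}C_1\rho_1=\operatorname{tr}C_2\rho_2=0$. This is equivalent to the claim. $\square$

THEOREM 3.2. *Let $k\geq 2$, let $D$ be positive definite and $K_0$ Hermitian, and let $G_1,\dots,G_k$ be Hermitian and nonsingular. The following are equivalent.*

(i) *There is a nonempty open set of tuples $A$ of complex Hermitian matrices for each of which (1.3) has a decomposable eigenvector.*

(ii) *For every Hermitian tuple $A$, (1.3) has a $D$-orthogonal basis of decomposable eigenvectors.*

(iii) *There are Hermitian matrices $A_i^0,B_{ij}$, independent of $A$, such that $D=\Delta_0$ and $K(A)=\Delta_1$ for the right definite problem*

$$(A_i+A_i^0)x_i=\sum_{j=1}^k\lambda_jB_{ij}x_i,\qquad i=1,\dots,k.$$

*Proof.* Atkinson's theorem gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial. Assume (i). We use three standard facts about semialgebraic sets: the existence of choice functions, their piecewise smoothness, and the formula for the dimension of fibres [6, Chapters 4, 6, 7].

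*Step 1. The eigenvectors fill an open set.* On some open ball of tuples $A$ we can choose an eigenvalue $\lambda$ and an eigenvector $z=x_1\otimes\cdots\otimes x_k$, with $\|x_i\|=1$, as semialgebraic $C^1$ functions of $A$. Let $g_i$ be the value of the quadratic form of $G_i$ at $\bigotimes_{j\ne i}x_j$. Differentiating (1.3) in a direction $\delta A_i$ and multiplying by $z^*$ gives

$$(z^*Dz)\,\delta\lambda=g_i\,x_i^*\,\delta A_i\,x_i .$$

If $g_i$ vanished on an open set, then $\lambda$ would be locally independent of $A_i$. The polynomial $\det(K(A)+sI\otimes G_i-\lambda D)$ would then vanish for all small $s$, which is impossible because $G_i$ is nonsingular. After shrinking the ball, no $g_i$ vanishes.

Let $V_i$ be the real space of pairs $u_i=(a_i,\rho_i)$, where $a_i\in\mathbb R$ and $\rho_i$ is Hermitian of order $n_i$. For a matrix $X$ that acts on some of the factors, write $X[\rho]=\operatorname{tr}(X\bigotimes_j\rho_j)$, the product being over those factors. Define multilinear forms

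$$T_0(u)=D[\rho],\qquad T_1(u)=K_0[\rho]+\sum_ia_iG_i[\rho].$$

The set $\mathcal M_i=\{(a,xx^*):a\in\mathbb R,\ \|x\|=1\}$ is a manifold of dimension $2n_i-1$. To $A$ we assign the point $u\in\prod\mathcal M_i$ with $u_i=(x_i^*A_ix_i,\,x_ix_i^*)$.

This point determines $\lambda=T_1(u)/T_0(u)$. It also determines $A_ix_i$, once the phase of $x_i$ is fixed. To see this, apply $x_j^*$ to (1.3) in every factor $j\ne i$ and divide by $g_i$. The fibres of $A\mapsto u$ therefore have dimension at most $\sum(n_i-1)^2$. The image has dimension at least $\sum n_i^2-\sum(n_i-1)^2=\sum(2n_i-1)$, so it contains a nonempty open subset $\mathcal N$ of $\prod\mathcal M_i$.

*Step 2. For every real $\lambda$, the slices of $T_1-\lambda T_0$ through points of $\mathcal N$ have rank at most two.* It is enough to treat the first two arguments. Fix $u\in\mathcal N$. Let a prime denote compression by the vectors $x_3,\dots,x_k$ in those of the factors $3,\dots,k$ on which a matrix acts. Put

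$$C_1=G_2',\qquad C_2=G_1',\qquad K=K_0'+\sum_{l\ge3}a_lG_l'.$$

The matrices $C_1,C_2$ are nonzero, since $g_1g_2\ne0$. If we vary $u_1,u_2$ slightly, the new point still comes from some $A$, and (1.3) gives

$$(K-\lambda D')(x_1\otimes x_2)=-A_1x_1\otimes C_2x_2-C_1x_1\otimes A_2x_2$$

with $\lambda=T_1/T_0$. A change of $a_1$ alone changes $\lambda$. Hence $K$ and the positive definite matrix $D'$ both satisfy (3.1). By Lemma 3.1, for every real $\lambda$ the slice has the form

$$(a_1+X_1[\rho])\,C_2[\rho]+C_1[\rho]\,(a_2+X_2[\rho]),$$

which has rank at most two.

*Step 3. Construction of the multiparameter problem.* Fix a point $(\bar t_i,\bar\rho_i)_i$ of $\mathcal N$. For $t\in\mathbb R^k$ near $\bar t$, put $u(t)=(t_i,\bar\rho_i)_i$ and $\lambda(t)=T_1(u(t))/T_0(u(t))$. The function $\lambda(t)$ is affine, and the coefficient of $t_i$ is $G_i[\bar\rho]/D[\bar\rho]\ne0$.

The point $u(t)$ is a zero of $T_1-\lambda(t)T_0$. In the corresponding linear form $h_i$, the coefficient of $a_i$ is the nonzero constant $G_i[\bar\rho]$, and the other coefficients are affine in $t$. So the zero is regular, and $H_i(t)=\ker h_i$ has an equation

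$$a_i+\operatorname{tr}A_i^0\rho_i=\sum_{j=1}^kt_j\operatorname{tr}B_{ij}\rho_i \tag{3.3}$$

with constant Hermitian matrices $A_i^0,B_{ij}$. The matrices $xx^*$, with $x$ in any nonempty open subset of the unit sphere, span all Hermitian matrices. Lemma 2.2 therefore applies, and $T_1-\lambda(t)T_0$ vanishes on $\prod H_i(t)$.

Since $u(t)$ satisfies (3.3), we have $\operatorname{tr}B_{ij}\bar\rho_i=\delta_{ij}$. Hence, for every $u\in\prod V_i$ near $u(\bar t)$, the linear system (3.3) has a unique solution $t$, which lies near $\bar t$. For this solution $T_1(u)=\lambda(t)T_0(u)$.

Introduce the parameters $\lambda_1=\lambda(t)$ and $\lambda_j=t_j$ for $j\ge2$. This invertible affine substitution changes $A_i^0$ and $B_{ij}$, but not the form of (3.3). Cramer's rule gives the polynomial identity $T_1S_0=T_0S_1$. Here $S_0=\det[\operatorname{tr}B_{ij}\rho_i]\ne0$, and $S_1$ is the same determinant with the left-hand sides of (3.3) in its first column.

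A common factor of $T_0$ and $T_1$ does not involve the $a_i$. It therefore divides each $G_i[\rho]$, so it involves no $\rho_i$ and is constant. It follows that $T_0$ divides $S_0$. Comparing degrees, we get $S_0=cT_0$ and $S_1=cT_1$ with a real constant $c\ne0$. Dividing the second column of $[B_{ij}]$ by $c$ makes $c=1$. Finally, the substitution $a_i=\operatorname{tr}A_i\rho_i$ gives $D=\Delta_0$ and $K(A)=\Delta_1$. $\square$

The nonsingularity of the $G_i$ cannot simply be omitted. Take $k=2$, $K_0=0$, $D=I$ and $G_1=G_2=\operatorname{diag}(1,0)$. Then $z=(0,1)^T\otimes(0,1)^T$ is always an eigenvector. But (iii) would give $B_{22}=G_1$ and $B_{12}=-G_2$, and thus $z^*\Delta_0z=0$.

On the other hand, every right definite problem satisfies this assumption after a generic linear substitution of its parameters. The cofactor $G_i$ that belongs to $\sum\gamma_j\lambda_j$ is $\Delta_0$ with row $i$ replaced by $\gamma$. It is positive definite for $\gamma_j=x^*B_{ij}x$ with $x\neq0$, and hence nonsingular for generic $\gamma$.

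**4. Nested determinants.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$.

DEFINITION 4.1. *Constants are nested determinants. A multilinear form $T$ over $\mathbb F$ in one or more variables is a nested determinant if there are a set $\mathcal I=\{i_1,\dots,i_m\}$ of its variables, $m\ge1$, and linear maps $E_i:V_i\to\mathbb F^{m+1}$ such that*

$$T=\det[(S_0,\dots,S_m);E_{i_1}u_{i_1};\dots;E_{i_m}u_{i_m}]=\sum_{a=0}^m\theta_a(E_{i_1}u_{i_1},\dots,E_{i_m}u_{i_m})\,S_a, \tag{4.1}$$

*where $S_0,\dots,S_m$ are multilinear forms in the remaining variables, and all their linear combinations are nested determinants.*

Nested determinants are thin. If a slice involves a variable from $\mathcal I$, it is a determinant regarded as a function of two of its rows, and so has rank at most two. Any other slice is a slice of a combination of the $S_a$, and induction applies. The rest of this section proves the converse.

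The factors of a multilinear form are multilinear forms in disjoint sets of variables. For a real form they can therefore be taken real. Until Theorem 4.7, let $T(u_0,u)$, with $u=(u_1,\dots,u_k)$ and $k\ge1$, be thin and irreducible. We allow complex arguments throughout.

There is a regular zero over $\mathbb F$. To see this, choose $e\in V_0$ with $T(e,u)\not\equiv0$. The points $(T(e,u)w-T(w,u)e,\,u)$ are dense in the irreducible hypersurface $T=0$. No $h_i$ vanishes identically there, because its entries do not involve $u_i$ and are not all zero. Thus generic $w,u$ over $\mathbb F$ give a regular zero.

Fix such a zero $(\bar u_0,\bar u)$, and vectors $e_i$ over $\mathbb F$ with $h_i(\bar u_0,\bar u)(e_i)=1$. For $i=0,\dots,k$ put

$$q(u)=T(e_0,u)\bar u_0-T(\bar u_0,u)e_0,\qquad N_i(u)=h_i(q(u),u),\qquad F_i(u)=\frac{N_i(u)}{N_i(u)(e_i)}.$$

The $F_i$ are all defined on a dense open set $\mathcal U$ that contains $\bar u$. Next put

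$$u(t)=(\bar u_i-t_ie_i)_{i=1}^k,\qquad f_i(t)=F_i(u(t)),\qquad y(u)=\big(F_i(u)(\bar u_i)\big)_{i=1}^k .$$

Here $t$ ranges over a polydisc $\Omega\subset\mathbb C^k$ centred at $0$, so small that $u(t)\in\mathcal U$ on its closure. For $u\in\mathcal U$ the point $(q(u),u)$ is a regular zero. Hence $f_i(t)(e_i)=1$ and $f_i(t)(\bar u_i)=t_i$ for $i\geq1$, and Lemma 2.2 gives

$$T=0\quad\text{on}\quad\ker f_0(t)\times\cdots\times\ker f_k(t). \tag{4.2}$$

We now regard

$$f_i(t)(u_i)=0,\qquad i=1,\dots,k, \tag{4.3}$$

as a nonlinear $k$-parameter problem with scalar coefficients $u$. Our aim is to find a subsystem that is linear in suitable parameters.

LEMMA 4.2. *If $u\in\mathcal U$ and $t\in\Omega$ satisfy (4.3), then $F_i(u)=f_i(t)$ for all $i$, and $t=y(u)$.*

*Proof.* The vector $w=\bar u_0-f_0(t)(\bar u_0)e_0$ lies in $\ker f_0(t)$. By (4.2), $T(w,u)=0$, which gives $q(u)=T(e_0,u)w$. So $(q(u),u)$ lies in the product (4.2), and $N_i(u)$ vanishes on $\ker f_i(t)$. This proves $F_i(u)=f_i(t)$. Evaluation at $\bar u_i$ gives $y(u)=t$. $\square$

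Let $d_i(t,w)$ be the gradient of $f_i(t)(w)$ with respect to $t$, written as a row. Then $d_i(t,\bar u_i)$ is the $i$th unit row and $d_i(t,e_i)=0$. In particular, $d_i(t,\cdot)$ takes all its values on $\ker f_i(t)$.

The Jacobian of (4.3) has rows $d_i(t,u_i)$ and equals $I$ at $u=u(t)$. Choose a small product of balls $\mathcal O\subset\mathcal U$ around $\bar u$ on which $t=y(u)\in\Omega$ solves (4.3) with a nonsingular Jacobian. Let $v_1,\dots,v_k$ be the columns of the inverse Jacobian. Differentiation in a direction $\delta\in V_l$ gives

$$\partial_\delta y=-f_l(t)(\delta)\,v_l,\qquad\text{and}\qquad \partial_\delta v_i=-\big(d_l(t,\delta)v_i\big)v_l\ \text{ if } \delta\in\ker f_l(t). \tag{4.4}$$

For $i,j\geq1$ write $j\to i$ if $F_j$ depends on $u_i$. Since $F_j=f_j\circ y$, this means that $d_j(y(u),w)v_i(u)\not\equiv0$ on $\mathcal O$ for some $w$. Clearly $j\to j$. The relation is also transitive. If $d_j(t,w)v_i\equiv0$ for all $w$, then (4.4) gives

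$$\big(d_j(t,w)v_l\big)\big(d_l(t,w')v_i\big)\equiv0\qquad\text{for all }w,w'.$$

Both factors are analytic, so $j\to l$ and $l\to i$ cannot both hold.

Let $\mathcal I$ be a smallest set of the form $\{i:j\to i\}$, and let $m=|\mathcal I|$. For $j\in\mathcal I$, the function $F_j$ depends on every $u_i$ with $i\in\mathcal I$, and on no other variable. So the equations (4.3) with indices in $\mathcal I$ form a closed subsystem, and the Jacobian is block triangular.

From now on $u,t,y,v_i,\Omega,\mathcal O$ refer to the components in $\mathcal I$. Formulas (4.4) remain valid. Let $\mathcal O'\subset\mathcal O$ be the nonempty open set on which none of the linear forms $d_j(y(u),\cdot)v_i(u)$, $i,j\in\mathcal I$, is zero. The set $\Omega'=y(\mathcal O')$ is open by (4.4). Define

$$\mathcal B_t=\prod_{i\in\mathcal I}\ker f_i(t),\qquad J_t(u)=\det[d_i(t,u_i)]_{i\in\mathcal I}\quad\text{for }u\in\mathcal B_t .$$

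Then $J_t$ is a multilinear form on $\mathcal B_t$, and $J_t(u(t))=1$.

LEMMA 4.3. *For $t\in\Omega'$ the form $J_t$ is irreducible.*

*Proof.* This is clear for $m=1$. Otherwise take $u\in\mathcal O'$ with $y(u)=t$, and let $i\ne j$. The slice of $J_t$ through $u$ in these arguments is

$$(w,w')\mapsto J_t(u)\begin{vmatrix}d_i(t,w)v_i&d_i(t,w)v_j\\ d_j(t,w')v_i&d_j(t,w')v_j\end{vmatrix}.$$

The first row equals $(1,0)$ at $w=u_i$, and its second entry is not identically zero. So it ranges over $\mathbb C^2$, and the same holds for the second row. The slice has rank two. It would have rank at most one if $u_i$ and $u_j$ belonged to different factors of $J_t$. $\square$

LEMMA 4.4. *Let $P(u)$ be a vector of polynomials without a common factor, homogeneous in each $u_i$. Suppose that $P(u(t))\ne0$ on $\Omega$, and that $P(u)$ is parallel to $P(u(y(u)))$ near $\bar u$. Then $P$ has the same degree $p$ in every $u_i$, and*

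$$P(u)=J_t(u)^p\,P(u(t))\qquad\text{for }t\in\Omega',\ u\in\mathcal B_t.$$

*Proof.* Let $t\in\Omega'$ and $u^*\in\mathcal B_t$ with $J_t(u^*)\ne0$. Adding the components $t_l=0$ and $u_l=\bar u_l$ for $l\notin\mathcal I$, we obtain a solution of the full system (4.3) with a nonsingular Jacobian. By the implicit function theorem and Lemma 4.2, the rational map $y$ is analytic near $u^*$, and $y(u^*)=t$.

The parallelism is a rational identity, so it holds near $u^*$. Choose $a$ with $P_a(u(t))\ne0$. Then all ratios $P_b/P_a$ are analytic near $u^*$. If $P_a(u^*)$ were zero, all entries of $P$ would vanish on an open piece of the hypersurface $P_a=0$, and they would have a common factor. Hence $P(u^*)$ is a nonzero multiple of $P(u(t))$.

It follows that $P=\omega\,P(u(t))$ on $\mathcal B_t$, where the polynomial $\omega$ has no zeros outside $J_t=0$. By the Nullstellensatz and Lemma 4.3, $\omega=cJ_t^p$. Evaluation at $u(t)$ gives $c=1$. $\square$

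Let $\mathcal L_{\mathbb C}$ be the space of complex multilinear forms $\Phi$ in the variables from $\mathcal I$ such that

$$\Phi=\varphi(t)J_t\ \text{ on }\mathcal B_t\ \text{ for all }t\in\Omega',\qquad\text{where }\varphi(t)=\Phi(u(t)).$$

Let $\mathcal L$ consist of its elements with coefficients in $\mathbb F$.

LEMMA 4.5. $\dim_{\mathbb F}\mathcal L\le\dim_{\mathbb C}\mathcal L_{\mathbb C}\le m+1$.

*Proof.* On $\mathcal O'$ we have $\Phi(u)=\varphi(y(u))J_{y(u)}(u)$, and the last factor does not vanish. Fix $i\in\mathcal I$. The second derivative of $\Phi$ in the direction $e_i$ is zero. By (4.4) this gives, at $t=y(u)$,

$$v_i^T\varphi''(t)\,v_i=\alpha(u)\varphi(t)+\varphi'(t)\,b(u), \tag{4.5}$$

where the scalar $\alpha$ and the vector $b$ are analytic and independent of $\Phi$.

Fix $t^*\in\Omega'$. By (4.4) and the definition of $\mathcal O'$, the derivative of $v_i$ along $\mathcal B_{t^*}\cap\mathcal O'$ has every $v_l$ in its range. So the values of $v_i$ on this set fill an open subset of $\mathbb C^m$. Choose points $u^\nu\in\mathcal B_{t^*}\cap\mathcal O'$ at which the matrices $v_iv_i^T$ form a basis of the symmetric matrices.

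For $t$ near $t^*$, apply (4.5) at the points $(u_l^\nu-f_l(t)(u_l^\nu)e_l)_l\in\mathcal B_t$. This expresses every second derivative of $\varphi$ as a linear combination of $\varphi$ and its first derivatives, with analytic coefficients. If $\varphi$ and $\varphi'$ vanish at $t^*$, then all derivatives vanish there, so $\varphi=0$ and $\Phi=0$. Thus $\Phi\mapsto(\varphi(t^*),\varphi'(t^*))\in\mathbb C^{m+1}$ is injective. $\square$

For $j\in\mathcal I$, let $P_j$ be $N_j$ divided by a greatest common divisor of its entries over $\mathbb F$. Like $F_j$, it depends only on the variables from $\mathcal I$.

LEMMA 4.6. *The space $\mathcal L$ contains the entries of every $P_j$, $j\in\mathcal I$. It also contains every form obtained from $T$ by fixing the variables outside $\mathcal I$ at values over $\mathbb F$.*

*Proof.* By Lemma 4.2, $P_j$ satisfies the assumptions of Lemma 4.4. Its degree in $u_j$ is at most one, because $N_j$ is linear in $u_j$. The degree is not zero, because $P_j(u)(u_j)\equiv0$. So $p=1$, which proves the first claim.

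Now fix the variables $u_l$, with $l\ge1$ and $l\notin\mathcal I$, at values $w$ over $\mathbb F$ close to the $\bar u_l$. Put $P(u)=T(\cdot,u,w)\in V_0^*$. Then $P(u(t))\ne0$ on $\Omega$. For $u$ near $\bar u$, let $s$ be the solution of the full system (4.3) at $(u,w)$. Both $u$ and $u(y(u))$ lie in $\prod_{i\in\mathcal I}\ker f_i(s)$. By (4.2), both $P(u)$ and $P(u(y(u)))$ are multiples of $f_0(s)$.

Lemma 4.4 thus applies to $P$ divided by the greatest common divisor of its entries, with $p=0$ or $p=1$. If $p=0$, then all values of $P$ are parallel, and the slices of $T$ at $w$ in the arguments $0$ and $i\in\mathcal I$ have rank at most one. But a slice through a regular zero has rank two, and so do nearby slices. Hence $p=1$, the divisor is constant, and the entries of $P$ lie in $\mathcal L$. Multilinearity extends this to all $w$. $\square$

THEOREM 4.7. *Let $T(u_0,\dots,u_k)$, $k\ge1$, be any thin form over $\mathbb F$. Then $T$ has a representation (4.1) with $0\notin\mathcal I$ in which all linear combinations of the $S_a$ are thin. Consequently, a multilinear form over $\mathbb F$ is thin if and only if it is a nested determinant.*

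*Proof.* Suppose first that $T$ is irreducible. For $j\in\mathcal I$ define $E_j:V_j\to\mathcal L$ by $E_jw=P_j(\cdot)(w)$. The function $\varphi$ that belongs to $E_jw$ is $c_j(t)f_j(t)(w)$, where $c_j(t)=P_j(u(t))(e_j)\ne0$.

Let $u\in\mathcal O'$ and $t=y(u)$. The functions that belong to the $m$ forms $E_ju_j$ vanish at $t$ and have independent gradients there. The function that belongs to $E_je_j$ does not vanish. By Lemma 4.5, $\dim\mathcal L=m+1$, and the map $\Phi\mapsto(\varphi(t),\varphi'(t))$ is an isomorphism on $\mathcal L_{\mathbb C}$.

Choose a basis $\Phi_0,\dots,\Phi_m$ of $\mathcal L$, and identify $E_ju_j$ with its row of coordinates. These $m$ rows are independent on $\mathcal O'$, and

$$\sum_a(E_ju_j)_a\Phi_a(u)=P_j(u)(u_j)=0 .$$

So the vector $(\Phi_a)$ is parallel to the nonzero vector $(\theta_a)$ of their signed minors. The $\Phi_a$ have no common factor, since the entries of $P_j$ have none. Both vectors are multilinear, and hence they differ by a constant factor. The minors $\theta_a$ thus form a basis of $\mathcal L$, and Lemma 4.6 gives (4.1).

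The vector $(\varphi_a(t))$ and its $m$ partial derivatives are independent. The values of $(\theta_a)$, which are closed under scaling, therefore cover an open subset of $\mathbb C^{m+1}$. For $\eta$ in this subset, $\sum\eta_aS_a$ arises from $T$ by fixing some arguments, so it is thin. Thinness is a polynomial condition, and so it holds for all $\eta$.

The case $T=0$ is trivial. In the remaining case write $T=T'T''$, where $T'$ is irreducible and involves $u_1$. Both factors are thin. If $T'$ is linear, take $\mathcal I=\{1\}$, $E_1u_1=(0,T'(u_1))$, $S_0=T''$ and $S_1=0$. Otherwise apply the irreducible case to $T'$, with $u_0$ as the distinguished variable if it occurs in $T'$, and multiply the resulting $S_a$ by $T''$.

Linear forms are nested determinants, so the last statement follows by induction on the number of variables. $\square$

Nesting cannot be avoided. Every form on $(\mathbb F^2)^k$ is thin, and these forms have $2^k$ coefficients. The single determinants $\det[E_1u_1;\dots;E_ku_k]$ on this space depend on only $2k^2$ parameters, which is fewer for $k\ge7$.

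**5. Definiteness and reduction to multiparameter problems.** In this section the orders $n_i$ are arbitrary, and

$$X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

For a representation (4.1) we put $W_{ia}=(E_iB_i)_a$, where $E_i$ acts on the tuple $B_i=(B_{ia})_a$ by taking linear combinations. Then

$$T(B)=\sum_a\Theta_a\otimes S_a(B). \tag{5.1}$$

THEOREM 5.1. *For a real multilinear form $T$ the following are equivalent.*

(i) *For all Hermitian $B$, if $T(B)$ is positive on decomposable tensors, then it is positive definite.*

(ii) *For all complex $B$, if $T(B)$ is singular, then it has a decomposable null vector.*

(iii) *$T$ is thin.*

(iv) *$T$ is a nested determinant.*

*Proof.* Theorem 4.7 gives (iii)$\Leftrightarrow$(iv).

(i)$\Rightarrow$(iii). Suppose that a slice $\beta$ in the first two arguments has rank at least three. Choose vectors with $\beta(p_a,q_b)=\delta_{ab}$ for $a,b=1,2,3$. Use the fixed values of the other arguments as matrices of order one, and take

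$$B_1=\tfrac32p_1I-p_2X-p_3Z,\qquad B_2=q_1I+q_2X+q_3Z.$$

Then $T(B)=\frac32I-X\otimes X-Z\otimes Z$. For a unit vector $x$ we have $(x^*Xx)^2+(x^*Zx)^2\le1$, so $T(B)$ is positive on decomposable tensors. But it has the eigenvalue $-\frac12$.

(iii)$\Rightarrow$(ii). We prove this for complex thin forms, by induction on the number of variables. One variable is trivial. Otherwise use (5.1), and put $S(\eta)=\sum\eta_aS_a(B)$.

Suppose that $S(\eta)$ is nonsingular for all $\eta\in\Sigma$. The projective variety $\Sigma$ then misses the zero set of $\det S(\eta)$, so it is finite. By Theorem 2.1(i), some $\Theta(\gamma)$ is nonsingular. By Theorem 2.1(ii), $(\Theta(\gamma)^{-1}\otimes I)T(B)$ is similar to a block triangular matrix with diagonal blocks $S(\eta)$, $\eta\in\Sigma$. Hence $T(B)$ is nonsingular.

If $T(B)$ is singular, there is therefore an $\eta\in\Sigma$ for which $S(\eta)$ is singular. By induction, $S(\eta)$ has a decomposable null vector $z'$. Let $z=\bigotimes_{i\in\mathcal I}x_i$, where $x_i$ is a null vector of $W_i(\eta)$. For any vectors $\xi_i$, the rows $(\xi_i^*W_{ia}x_i)_a$ annihilate $\eta$, so their vector of signed minors is a multiple of $\eta$. It follows that $\Theta_az=\eta_a\tilde z$ for some $\tilde z$ independent of $a$. Therefore $T(B)(z\otimes z')=\tilde z\otimes S(\eta)z'=0$.

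(ii)$\Rightarrow$(i). Let $T(B)$ be positive on decomposable tensors. Fix unit vectors $\xi_i$ and consider the homotopy

$$B_{ia}(t)=(1-t)(\xi_i^*B_{ia}\xi_i)I+tB_{ia},\qquad 0\le t\le1.$$

By multilinearity, the value of the quadratic form of $T(B(t))$ at a decomposable unit tensor is a convex combination of such values for $T(B)$. It is positive, so (ii) shows that $T(B(t))$ is never singular. At $t=0$ it is a positive multiple of $I$. Hence it is positive definite at $t=1$. $\square$

We turn to the analogue of (1.2). For real multilinear forms $T_0,\dots,T_r$ in $u_1,\dots,u_k$, consider

$$T_s(B)z=\lambda_sT_0(B)z,\qquad s=1,\dots,r, \tag{5.2}$$

where $B$ is Hermitian and $T_0(B)$ is positive definite. Put $\widehat T(c,u)=\sum_sc_sT_s(u)$, and regard $c$ as one more vector variable. If $\widehat T$ is thin, the following recursion reduces (5.2) to right definite problems.

ALGORITHM 1.

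1) If no variable $u_i$ is left, return the basis $\{1\}$.

2) Apply Theorem 4.7 to $\widehat T$ with $u_0=c$. Write $S_a=\sum_sc_sS_{as}$, so that $T_s(B)=\sum_a\Theta_a\otimes S_{as}(B)$.

3) Choose a nonzero decomposable tensor $z'$ in the factors outside $\mathcal I$, and put $\gamma_a=z'^*S_{a0}(B)z'$. Compute the basis $z_\nu$ of Theorem 2.1(iii) and the real numbers $\eta_{\nu a}=z_\nu^*\Theta_az_\nu$.

4) For each $\nu$, apply the algorithm to the forms $\sum_a\eta_{\nu a}S_{as}$, $s=0,\dots,r$, to obtain a basis $z'_{\nu\mu}$. Return all $z_\nu\otimes z'_{\nu\mu}$.

Step 3) is a right definite $m$-parameter problem, written in homogeneous parameters. For $m=2$ and real data, it can be treated by the continuation method of [15].

THEOREM 5.2. *Let $r\geq1$, and let $T_0\ne0,T_1,\dots,T_r$ be real multilinear forms without a nonconstant common factor. The following are equivalent.*

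(i) *For all Hermitian $B$ with $T_0(B)$ positive definite, (5.2) has a decomposable eigenvector.*

(ii) *For all such $B$, (5.2) has a $T_0(B)$-orthogonal basis of decomposable eigenvectors.*

(iii) *$\widehat T$ is thin.*

*In this case Algorithm 1 returns a basis as in* (ii).

*Proof.* (iii)$\Rightarrow$(ii). We use only that $\widehat T$ is thin and that $T_0(B)$ is positive on decomposable tensors. Then $\Theta(\gamma)$ in step 3) is positive on decomposable tensors, so Theorem 2.1(iii) applies. In the basis $z_\nu$, the Hermitian form of $T_s(B)$ is block diagonal with blocks $\sum_a\eta_{\nu a}S_{as}(B)$. The forms in step 4) inherit both assumptions. By induction, the final basis diagonalizes the Hermitian forms of all $T_s(B)$, which proves (ii).

(ii)$\Rightarrow$(i) is trivial.

(i)$\Rightarrow$(iii). A slice of rank at least three keeps this property for generic real values of the fixed arguments. As before, we use the fixed $u_l$ as matrices of order one.

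Suppose that such a slice has the arguments $c,u_i$. Then the restrictions of $T_0$ and of two other forms $T_s,T_{s'}$ to $V_i$ are independent. We can choose $B_i$ so that they become $I,X,Z$. In this case (5.2) has no eigenvector at all.

Suppose instead that it has the arguments $u_1,u_2$. Since the $T_s$ have no common factor, some ratio $T_s/T_0$ depends on $u_1$, and some ratio depends on $u_2$. For a generic combination $S=\sum c_sT_s$, the ratio $S/T_0$ depends on both. Take a generic real $u$, scaled so that $T_0(u)=1$, and let $\beta$ be the slice of $S-S(u)T_0$ through $u$. Then $(u_1,u_2)$ is a regular zero of $\beta$. We may assume that $\operatorname{rank}\beta\ge3$, because for fixed $u_3,\dots,u_k$ this excludes only finitely many values of the ratio.

A form of rank at least three cannot vanish on a product of two hyperplanes. So there are vectors with

$$\beta(w_1,u_2)=\beta(u_1,w_2)=0,\qquad\beta(w_1,w_2)=\beta(e_1,u_2)=\beta(u_1,e_2)=1 .$$

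For $B_i=u_iI+\varepsilon w_iX+\varepsilon^2e_iZ$, $i=1,2$, we obtain

$$T_0(B)=I+O(\varepsilon),\qquad\varepsilon^{-2}\beta(B)=Z\otimes I+I\otimes Z+X\otimes X+O(\varepsilon).$$

The limit matrix has the simple eigenvalues $\pm1,\pm\sqrt5$, and none of its eigenvectors is decomposable. For small $\varepsilon\neq0$, the pencil $\beta(B)-\mu T_0(B)$ therefore has no decomposable eigenvector. Every eigenvector of (5.2) is an eigenvector of this pencil, which contradicts (i). $\square$

**6. An example.** The definiteness property in Theorem 5.1 has consequences outside spectral theory. Let $k\ge3$ be odd, and read indices modulo $k$. Let $P_i,Q_i$ be Hermitian matrices of norm at most one, and put $R_i=(P_i+Q_i)/2$ and $L_i=(P_i-Q_i)/2$. The operator determinant with entries $-L_i,\,I,\,-R_i$ in columns $i-1,\,i,\,i+1$ of row $i$ is

$$\Delta=\sum_{M}(-1)^{|M|}\prod_{\{i,i+1\}\in M}R_i^\dagger L_{i+1}^\dagger-\prod_iR_i^\dagger-\prod_iL_i^\dagger,$$

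where $M$ runs over the matchings of the $k$-cycle.

We regard $P_i,Q_i$ as two binary measurements of the $i$th party in a Bell experiment. A word $w\in\{0,L,R\}^k$ will stand for the monomial whose $i$th factor is $1$, $L_i$ or $R_i$. The *local polytope* is the convex hull of the values of the $3^k-1$ nonconstant monomials at the points $P_i,Q_i=\pm1$. It has full dimension. A *local orthogonality inequality* [12] bounds by one the sum of the probabilities of pairwise exclusive events. Its slack at every vertex is $0$ or $1$.

PROPOSITION 6.1. *For odd $k\geq3$, the inequality $z^*\Delta z\ge0$ holds for all $z$ and defines a facet of the local polytope. For odd $k\ge5$ it is not a local orthogonality inequality.*

*Proof.* For a unit vector $x$ we have $|x^*R_ix|+|x^*L_ix|\le1$. With $(1+\varepsilon)I$ on the diagonal, the determinant is positive on decomposable tensors by diagonal dominance, and hence positive definite. Letting $\varepsilon\to0$ shows that $\Delta$ is positive semidefinite.

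Let $f=\sum_wc(w)\,w$ vanish at all vertices where $\Delta=0$. We must show that $f$ is a multiple of $\Delta$. At a vertex, one of $R_i,L_i$ is zero and the other is $\pm1$. Moreover, $\Delta=0$ if one of the products $\pi=R_iL_{i+1}$, $\prod R_i$, $\prod L_i$ equals $1$. Fix a pattern of zeros for which such a $\pi$ is nonzero. Then $(1+\pi)f=0$ for all choices of signs. Comparing coefficients, we see that $c$ changes sign under each of the following operations:

(a) replacing adjacent letters $RL$ by $00$, or $0L$ by $R0$;

(b) exchanging the two letters throughout a word in $\{0,R\}^k$ or in $\{0,L\}^k$.

For $U\subset\mathbb Z_k$, let $R_U$ have the letter $R$ at the positions in $U$, and let $L_U$ have the letter $L$ at the positions in $U+1$, with zeros elsewhere. Operations (a) turn every word except $L\cdots L$ into some $R_U$. For $U\ne\mathbb Z_k$ they turn $L_U$ into $R_U$ in $|U|$ steps. Thus, if $U$ and its complement $U^c$ are both nonempty,

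$$c(R_U)=(-1)^{|U|}c(L_U)=-(-1)^{|U|}c(L_{U^c})=-(-1)^kc(R_{U^c})=(-1)^kc(R_U).$$

Since $k$ is odd, $c(R_U)=0$. By (b), $c(R\cdots R)=c(L\cdots L)=-c(0\cdots0)$. So $f$ is determined by its constant term, and it is a multiple of $\Delta$.

At a vertex with $\prod R_i=-1$ we have $\Delta=2$. For $k\ge5$, at the vertex with $L_2=L_4=-1$ and $R_i=1$ for all other $i$, we have $\Delta=4$. No multiple of $\Delta$ is therefore the slack of a local orthogonality inequality. $\square$

For $k=3$, expansion gives

$$I-\tfrac12\Delta=\sum_{\alpha_i=\pm1,\ \alpha_1\alpha_2\alpha_3=1}\ \bigotimes_{i=1}^3\tfrac12(I+\alpha_iR_i+\alpha_{i-1}L_i).$$

This is the "guess your neighbour's input" expression of Almeida et al. [1], whose lack of a quantum violation is thus an instance of Atkinson's theorem. Fritz et al. [12] conjectured that every nontrivial facet without quantum violation is a local orthogonality inequality; see also [13, 16]. Proposition 6.1 shows that this fails even with two binary measurements per party.
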